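# Paid in Installments: The Sample Complexity of Learning with Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Economic models of data sharing usually assume that each training example improves a model by no more than the previous one did. Standard learners offer no such guarantee. This paper determines how many examples are needed to learn a binary class when diminishing returns must hold under every distribution. In the agnostic setting the answer is the square of the approximate factorization norm of the class, up to logarithmic factors and an arbitrarily small constant loss in accuracy. One learner attains the bound at all accuracy levels in a prescribed range. Its construction adapts the first-moment relaxation and proportional assignment that Wang, Wu, Liu and Low developed for contracts paid in models. As consequences, thresholds on $N$ points need $\tilde\Theta(\log^2N)$ examples, and conjunctions show an exponential gap between realizable and agnostic learning.

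## 1 Introduction

Diminishing returns to data is a standard premise in the theory of collaborative machine learning. Wang et al. (2025) use it to make optimal contracting a convex problem, and Hakim, Papadimitriou and Yannakakis (2026) assume it in their analysis of data exchange. Yet even empirical risk minimizers can get worse with more data (Loog, Viering and Mey 2019), and ill-behaved learning curves are common in practice (Yan, Mohr and Viering 2025). A coordinator who relies on the premise must therefore choose a learner that guarantees it. What does that guarantee cost in examples?

Earlier work answers the first-order version of this question. Devroye, Györfi and Lugosi (1996) and Viering, Mey and Loog (2019) asked whether learners can be made *monotone*. Pestov (2022) and Bousquet et al. (2022) showed that they can, and the latter showed that the cost is small for every VC class. Their learners update at widely spaced sample sizes, so their curves are staircases and do not have diminishing returns. We know of no published result that determines the sample complexity under this second-order requirement.

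The difficulty is that every late improvement must be preceded by improvements at least as large, under every distribution, however faint its signal. Our approach comes from Wang et al. (2025). Their model rewards must respect a budget in every realization, while incentives depend only on expected rewards. They solve a problem in first moments and then implement its solution by fixed proportions. A learner is in a similar position: its predictions must be valid probabilities on every sample, while diminishing returns concerns only expectations. We use this parallel to obtain four results.

- We prove a *lower bound* on the sample complexity of every class, in terms of its approximate factorization norm.
- We give a *bounded implementation* of a ridge predictor that preserves its first moment, after scaling, up to a small relative error under every distribution.
- We derive a *matching upper bound*, which determines the agnostic sample complexity up to logarithmic factors and a constant slack in accuracy.
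- We place the *realizable* sample complexity between the square and the cube of the margin complexity, and separate it exponentially from the agnostic one.

## 2 Problem Setup

**Models and Learners.** The domain $\mathcal X$ is countable, which avoids questions of measurability. Data come from a distribution $P$ on $\mathcal X\times\{\pm1\}$. A *model* is a function $g:\mathcal X\to[-1,1]$ that predicts $+1$ with probability $(1+g(x))/2$. Its *advantage* is $\mathbb E[Yg(X)]$, which is one minus twice its error rate.

A *rule of size $k$* maps $k$ examples to a model. Its advantage is the expected advantage of its output on an i.i.d. sample. Rules may use internal randomness, since averaging it out preserves the advantage. A *learner* is a sequence $A_0,A_1,\dots$ in which $A_n$ is a rule of size $n$. Its *curve* $a_P(n)$ is the advantage of $A_n$ under $P$.

**Factorization Norms.** A *feature map* $\phi$ sends $\mathcal X$ into the unit ball of a real Hilbert space. We write
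$$f_w(x)=\langle w,\phi(x)\rangle,\qquad \mu_P=\mathbb E[Y\phi(X)].$$
Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be a nonempty class. Its *approximate factorization norm* $\Gamma_\epsilon$, also called the approximate $\gamma_2$ norm, is the infimum of all $R$ for which some feature map and some vectors with $\|w_h\|\le R$ satisfy
$$|f_{w_h}(x)-h(x)|\le\epsilon\qquad\text{for all }h\in\mathcal H,\ x\in\mathcal X .$$
The *margin complexity* $\mathrm{mc}$ is defined in the same way with the condition $h(x)f_{w_h}(x)\ge1$. Hence $\Gamma_\epsilon\ge(1-\epsilon)\,\mathrm{mc}$ for $\epsilon<1$. Throughout, $H_m=\sum_{t\le m}1/t$.

## 3 Optimal Learning with Diminishing Returns

**Objective.** Let $\mathrm{OPT}_P=\sup_{h\in\mathcal H}\mathbb E[Yh(X)]$. The *regret* of a learner at $n$ is $\sup_P[\mathrm{OPT}_P-a_P(n)]$. This is twice its worst-case expected excess error.

**Budget Constraint.** The output must lie in $[-1,1]$ for every sample and every test point. It need not belong to $\mathcal H$.

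**Diminishing Returns.** A learner has *diminishing returns* if
$$a_P(n+1)-a_P(n)\le a_P(n)-a_P(n-1)\qquad\text{for all }P\text{ and all }n\ge1. \tag{1}$$
A bounded concave sequence is non-decreasing, so such a learner is also monotone.

Our main result describes the smallest regret compatible with these constraints.

**Theorem 1.** *Let $\mathcal H$ be any class.*

*(a) If a learner with diminishing returns has regret at most $\epsilon$ at $n$, then $n\ge\Gamma_\epsilon^2-1$.*

*(b) Let $\epsilon_0\in[0,1)$ satisfy $\Gamma_{\epsilon_0}<\infty$, and let $\delta\in(0,1)$. There is one learner with diminishing returns that, for every $\epsilon\in[\epsilon_0,1)$, has regret at most $\epsilon+\delta$ at all*
$$n\ \ge\ \tilde O\big((1+\Gamma_\epsilon^2)\,\delta^{-8}\big).$$
*Here $\tilde O$ hides an absolute constant and a fixed power of $\log((2+\Gamma_{\epsilon_0})/\delta)$.*

Neither bound depends on the size of the domain or the dimension of the features. We begin with part (a), which is decided by the first example.

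## 4 Learning from One Example

Under (1), no example contributes more than the first. The first contribution must also be nonnegative under every distribution, and this forces it to be a squared Hilbert norm.

**Proposition 1.** *For every learner with diminishing returns there is a feature map such that $a_P(n)\le\sqrt{n+1}\,\|\mu_P\|$ for all $P$ and $n$.*

Duality turns this feature map into a representation of the class. Call $P$ *realizable* if $Y=h(X)$ almost surely for some $h\in\mathcal H$.

**Proposition 2.** *Consider a learner with diminishing returns. If its regret at $n$ is at most $\epsilon$, then $\Gamma_\epsilon\le\sqrt{n+1}$. If $a_P(n)\ge1-\epsilon>0$ for all realizable $P$, then $(1-\epsilon)\,\mathrm{mc}\le\sqrt{n+1}$.*

This gives Theorem 1(a). All proofs are in Appendix A.

## 5 Learning from Many Examples

To match the lower bound, a learner needs an advantage of about $n/\Gamma_\epsilon^2$ long before it can identify a good classifier. We first obtain this growth while ignoring the budget. We then restore the budget, repair concavity, and amplify the result.

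### 5.1 First-moment problem

Condition (1) is linear in expected advantages. We can therefore design a curve from the advantages of fixed rules and implement it afterwards.

**Proposition 3 (Proportional assignment).** *Let $B_1,B_2,\dots$ be rules with advantages $\beta_j(P)$. Let $\lambda_j(n)\ge0$ satisfy $\sum_j\lambda_j(n)\le1$, with $\lambda_j(n)=0$ whenever $B_j$ has size greater than $n$. Then some learner has curve $a_P(n)=\sum_j\lambda_j(n)\beta_j(P)$ for every $P$.*

The proportions cannot depend on $P$. We therefore need rules whose advantages are comparable under all distributions at once.

Fix a feature map and split $2m$ examples into *voters* $(x_t,y_t)$ and *anchors* $x'_t$, for $t=1,\dots,m$. The labels of the anchors are ignored. Define
$$Q_t=\Big(I+\sum_{s<t}\phi(x'_s)\phi(x'_s)^{\top}\Big)^{-1},\qquad \xi_t(x)=y_t\langle\phi(x),Q_t\phi(x_t)\rangle .$$
The ridge-type predictor $\sum_t\xi_t(x)$ has expected correlation with the label equal to
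$$D_m=\sum_{t=1}^m\rho_t,\qquad\text{where }\rho_t=\mathbb E\langle\mu_P,Q_t\mu_P\rangle .$$

**Proposition 4.** *For every $P$, the sequence $\rho_t$ is nonnegative and non-increasing. For every $w\neq0$,*
$$D_m\ \ge\ \frac{\big(\mathbb E[Yf_w(X)]\big)^2}{\mathbb E[f_w(X)^2]+\|w\|^2/m}.$$

So $D_m$ is concave and grows at the desired rate. The predictor itself violates the budget.

### 5.2 Constraint analysis

**Restoring the Budget.** Dividing the predictor by the trivial bound $m$ would erase its growth. An additive approximation is also insufficient, because (1) must hold when $D_m$ is arbitrarily small. We need a small *relative* error, and we get one by replacing the sum with a complex product.

Group the $2m$ examples into $m$ pairs. In each pair, an independent fair coin decides which example is the voter and which is the anchor. For $0<\alpha\le1/2$, define
$$W_m(x)=\tfrac12\,\mathbb E_{\rm coins}\Big[\operatorname{Im}\prod_{t=1}^m\big(1+\mathrm i\alpha\,\xi_t(x)\big)\Big]. \tag{2}$$

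**Proposition 5.** *For every sample and every $x$, we have $|W_m(x)|\le1$. For every $P$, the advantage $V_m$ of $W_m$ satisfies*
$$\Big|V_m-\frac\alpha2D_m\Big|\le\alpha^2H_mD_m .$$

A voter increases the modulus of the product only at second order. Had the same example been the anchor, it would have shrunk $Q_t$ by a comparable amount. These two effects offset each other on average over the coins.

**Restoring Concavity.** Proposition 5 makes $V_m/m$ nearly non-increasing. We release the rules $W_1,W_2,W_4,\dots$ in installments, discounting each slightly more than the last.

**Proposition 6.** *For every feature map and integer $J\ge1$, there is a learner with diminishing returns whose curve satisfies $c_P(0)=0$ and*
$$c_P(8m)\ \ge\ \frac{D_m}{384J^3}\qquad\text{for all }P\text{ and all }1\le m\le2^J .$$

**Amplification.** This learner is weak, but its success can control the release of a strong rule. For odd $r$, let $\Psi_r(\theta)$ be the expected majority of $r$ independent signs of mean $\theta$.

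**Proposition 7.** *Suppose a learner with diminishing returns has curve $c_P$, with $c_P(0)=0$ for all $P$. Let $B$ be a rule of size $k\ge1$ whose advantage $\beta_P$ is nonnegative for all $P$. For every odd $r$ and every $\eta\in(0,1)$, there is a learner with diminishing returns and $a_P(0)=0$ such that, for all $P$ and $t\ge1$,*
$$a_P(n)\ge(1-\eta)\,\beta_P\,\Psi_r(c_P(t))\qquad\text{whenever}\quad n\ge\frac{24(tr+k)\sqrt r\,H_{3(k+r)}}{\eta}.$$

**The Resulting Learner.** If $\mathrm{OPT}_P$ is at most about $\epsilon$, any nonnegative advantage is good enough. Otherwise some bounded $f_w$ with $\|w\|\approx\Gamma_\epsilon$ correlates with the labels. Proposition 4 then makes $D_m$ a constant at $m\approx\Gamma_\epsilon^2$. Propositions 6 and 7 release an empirical risk minimizer after only a polylogarithmic factor more examples. This yields Theorem 1(b).

## 6 Examples

### 6.1 Realizable case

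Suppose accuracy is required only on realizable distributions, while (1) is still required on all distributions.

**Theorem 2.** *For $\epsilon\in(0,1)$, let $n^{\rm re}$ be the least $n$ at which some learner with diminishing returns has $a_P(n)\ge1-\epsilon$ for every realizable $P$. Then*
$$(1-\epsilon)^2\,\mathrm{mc}^2-1\ \le\ n^{\rm re}\ \le\ \tilde O(\mathrm{mc}^3\epsilon^{-4}),$$
*where $\tilde O$ hides a fixed power of $\log(2\,\mathrm{mc}/\epsilon)$.*

### 6.2 Three classes

**Corollary 1.** *For a sufficiently small constant $\epsilon$, the sample complexities are as follows.*

| Class | Unconstrained | Diminishing returns, realizable | Diminishing returns, agnostic |
|---|---|---|---|
| Thresholds on $N$ points | $\Theta(1)$ | $\tilde\Theta(\log^2N)$ | $\tilde\Theta(\log^2N)$ |
| Parities on $d$ bits | $\Theta(d)$ | $\tilde\Theta(2^d)$ | $\tilde\Theta(2^d)$ |
| Monotone conjunctions on $d$ bits | $\Theta(d)$ | $\tilde O(d^3)$ | $2^{\Omega(\sqrt d)}$ |

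**The resolution of the input has a price.** Thresholds have VC dimension one, yet their cost is quadratic in the bit length of the input, up to powers of $\log\log N$.

**Realizable and agnostic learning separate.** Without (1), both are governed by the VC dimension. With (1), conjunctions need polynomially many examples in the first setting and $2^{\Omega(\sqrt d)}$ in the second.

## 7 Conclusion

Under diminishing returns, the squared approximate factorization norm replaces the VC dimension as the measure of agnostic sample complexity. The first example imposes this cost, and up to logarithms the later examples impose no more. The learner comes from solving a problem in first moments and then implementing the solution within the budget. Appendix B discusses what remains open.

## Appendix A: Theoretical Proofs

### A.1 Learning from One Example

**Proof of Proposition 1 (The first example defines a kernel).** Let $g_0$ be the model output by $A_0$. Write the output of $A_1$ on the example $(x',y')$ as
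$$x\mapsto u(x',x)+y'v(x',x).$$
The budget gives $|u|+|v|\le1$. Let $\kappa(x,x')=(v(x,x')+v(x',x))/2$.

Describe $P$ by its marginal $p$ and by $\nu(x)=P(x,1)-P(x,-1)$. Then
$$a_P(1)-a_P(0)=\underbrace{\sum_x\nu(x)\Big(\sum_{x'}p(x')u(x',x)-g_0(x)\Big)}_{T_1}+\underbrace{\sum_{x,x'}\nu(x)\nu(x')\kappa(x,x')}_{T_2}.$$
For each $s\in[-1,1]$, the pair $(p,s\nu)$ also describes a distribution. Monotonicity gives $sT_1+s^2T_2\ge0$ for all these $s$. Hence $T_1=0$ and $T_2\ge0$.

Every finitely supported function is a multiple of some $\nu$, so $\kappa$ is positive semidefinite. Write $\kappa(x,x')=\langle\psi(x),\psi(x')\rangle$. Applying $T_1=0$ to a point mass gives $u(x,x)=g_0(x)$. Therefore
$$g_0(x)^2+\|\psi(x)\|^2\le|u(x,x)|+|v(x,x)|\le1,$$
and $\phi=(g_0,\psi)$ is a feature map.

By (1), $a_P(n)\le a_P(0)+nT_2$. Also $a_P(n)\le1$, and $\min\{1,z\}\le\sqrt z$ for $z\ge0$. Thus
$$a_P(n)\le|a_P(0)|+\sqrt{nT_2}\le\sqrt{n+1}\,\sqrt{a_P(0)^2+T_2}=\sqrt{n+1}\,\|\mu_P\|.\qquad\blacksquare$$

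**Proof of Proposition 2 (Lower bounds).** Take $\phi$ from Proposition 1, put $R=\sqrt{n+1}$, and fix $h\in\mathcal H$.

*Agnostic case.* Let $F\subseteq\mathcal X$ be finite. Every $\nu$ on $F$ with $\|\nu\|_1\le1$ arises from a distribution. The regret bound and Proposition 1 give
$$\sum_x\nu(x)h(x)-R\Big\|\sum_x\nu(x)\phi(x)\Big\|\le\epsilon .$$
The left side equals $\min_{\|w\|\le R}\sum_x\nu(x)(h(x)-f_w(x))$. By the minimax theorem in the span of $\phi(F)$, some $w$ with $\|w\|\le R$ has $|h-f_w|\le\epsilon$ on $F$.

As $F$ varies, the sets of such $w$ are weakly compact and have the finite intersection property. One $w$ therefore works on all of $\mathcal X$, and $\Gamma_\epsilon\le R$.

*Realizable case.* Every convex combination of the vectors $h(x)\phi(x)$ equals $\mu_P$ for a realizable $P$. It therefore has norm at least $(1-\epsilon)/R$. Let $z$ be the point of least norm in their closed convex hull. Then $\langle z,h(x)\phi(x)\rangle\ge\|z\|^2$ for all $x$. The vector $w_h=z/\|z\|^2$ has norm at most $R/(1-\epsilon)$ and satisfies $hf_{w_h}\ge1$. ∎

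### A.2 First-Moment Problem

**Proof of Proposition 3 (Proportional assignment).** Run each $B_j$ with $\lambda_j(n)>0$ on a prefix of the sample, and output $\sum_j\lambda_j(n)B_j$. This lies in $[-1,1]$, and advantage is linear. ∎

We now write $\mu=\mu_P$. Since $0\preceq Q_t\preceq I$, the Sherman–Morrison formula gives, for every vector $z$,
$$\langle z,Q_tz\rangle-\langle z,Q_{t+1}z\rangle=\frac{\langle z,Q_t\phi(x'_t)\rangle^2}{1+\langle\phi(x'_t),Q_t\phi(x'_t)\rangle}\ \ge\ \tfrac12\langle z,Q_t\phi(x'_t)\rangle^2. \tag{3}$$

**Proof of Proposition 4 (Growth of the relaxed solution).** The first claim follows from $Q_t\succeq0$ and (3).

For the second, $|\langle w,\mu\rangle|\le\langle\mu,Q_t\mu\rangle^{1/2}\langle w,Q_t^{-1}w\rangle^{1/2}$. Taking expectations and applying Cauchy–Schwarz gives
$$\langle w,\mu\rangle^2\le\rho_t\big(\|w\|^2+(t-1)\,\mathbb E[f_w(X)^2]\big).$$
Bound $t-1$ by $m$ and sum over $t\le m$. ∎

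### A.3 Constraint Analysis

For $0\le t\le m$, define the tail product $Z_t(x)=\prod_{u=t+1}^m(1+\mathrm i\alpha\xi_u(x))$.

**Lemma 1 (Bounded tail products).** *Fix the $2m$ examples, a point $x$, and the first $t$ coins. The mean of $|Z_t(x)|^2$ over the remaining coins is at most $2$.*

*Proof.* Put $q_u=\langle\phi(x),Q_u\phi(x)\rangle\in[0,1]$. For $t\le u\le m$, let
$$S_u=(1+q_{u+1})\prod_{s=t+1}^{u}\big(1+\alpha^2\xi_s(x)^2\big).$$
Take $u>t$ and condition on the first $u-1$ coins, which determine $Q_u$. Let $b$ and $b'$ be the values of $\langle\phi(x),Q_u\phi(\cdot)\rangle^2$ at the two points of pair $u$.

If the first point is the voter, then $\xi_u(x)^2=b$, and (3) gives $q_{u+1}\le q_u-b'/2$. Hence
$$(1+\alpha^2b)(1+q_{u+1})\le1+q_u+2\alpha^2b-b'/2 .$$
The other outcome exchanges $b$ and $b'$. The average over the two outcomes is at most
$$1+q_u+(\alpha^2-\tfrac14)(b+b')\le1+q_u .$$
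So $S_u$ is a supermartingale, and $\mathbb E|Z_t(x)|^2\le\mathbb ES_m\le S_t\le2$. ∎

**Proof of Proposition 5 (Bounded implementation).** Lemma 1 with $t=0$ gives $|W_m(x)|\le\sqrt2/2$, so the budget holds.

Now draw the examples from $P$. Swapping within pairs preserves their joint law, so the voters and anchors are mutually independent. Let $\mathcal G_t$ be the $\sigma$-field generated by the first $t$ anchors, and put
$$g_t(x)=\langle\phi(x),Q_t\mu\rangle .$$
This is $\mathcal G_{t-1}$-measurable. Given all the anchors, the variables $\xi_t(x)$ are independent with means $g_t(x)$. Therefore
$$\Pi_t(x):=\mathbb E[Z_t(x)\mid\mathcal G_m]=\prod_{u=t+1}^m\big(1+\mathrm i\alpha g_u(x)\big).$$

*Step 1: isolate the linear term.* Expand $\Pi_0$, and group the terms of degree at least two by their two smallest indices:
$$\Pi_0=1+\mathrm i\alpha\sum_tg_t-\alpha^2\sum_{s<t}g_sg_t\Pi_t .$$
The first $t$ anchors are determined by the examples and the first $t$ coins. Lemma 1 and the tower property thus give
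$$\big|\mathbb E[\Pi_t(x)\mid\mathcal G_t]\big|=\big|\mathbb E[Z_t(x)\mid\mathcal G_t]\big|\le\sqrt2 .$$
For $s<t$, the product $g_sg_t$ is $\mathcal G_t$-measurable. So for every $x$,
$$\Big|2\,\mathbb EW_m(x)-\alpha\sum_t\mathbb Eg_t(x)\Big|\le\sqrt2\,\alpha^2\sum_{s<t}\mathbb E|g_s(x)g_t(x)|\le\alpha^2\,\mathbb E\Big(\sum_t|g_t(x)|\Big)^2 .$$

*Step 2: compare the remainder with $D_m$.* Let $(X,Y)$ be an independent test example. Then $\mathbb E[Yg_t(X)]=\rho_t$. Step 1 and Cauchy–Schwarz give
$$|2V_m-\alpha D_m|\le\alpha^2H_m\sum_{t=1}^mt\,\mathbb E[g_t(X)^2].$$
The points $X$ and $x'_t$ have the same law, and each is independent of $Q_t$. Applying (3) with $z=\mu$ gives $\mathbb E[g_t(X)^2]\le2(\rho_t-\rho_{t+1})$. Finally,
$$\sum_{t=1}^mt(\rho_t-\rho_{t+1})=D_m-m\rho_{m+1}\le D_m .$$
Hence $|2V_m-\alpha D_m|\le2\alpha^2H_mD_m$. ∎

**Proof of Proposition 6 (Exact concavity).** Take $\alpha=1/(16J^2)$. For $m\le2^J$ we have $H_m\le2J$, so Proposition 5 gives
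$$\Big(1-\frac1{4J}\Big)\frac\alpha2D_m\le V_m\le\Big(1+\frac1{4J}\Big)\frac\alpha2D_m .$$
Proposition 4 gives $D_{2m}\le2D_m$. Therefore $0\le V_{2m}\le2(1+1/J)V_m$ whenever $2m\le2^J$. It follows that, for every $P$, the numbers
$$\sigma_j=\frac{V_{2^j}}{3(J+1)\,2^j\,(1+1/J)^j},\qquad j=0,\dots,J,$$
are nonnegative and non-increasing.

Let block $0$ be $\{1,2,3\}$. For $1\le j\le J$, let block $j$ be $\{2^{j+1},\dots,2^{j+2}-1\}$. Set $c_P(0)=0$. Let $c_P(n)-c_P(n-1)$ equal $\sigma_j$ for $n$ in block $j$, and zero after block $J$. This curve satisfies (1).

We check the conditions of Proposition 3. The rule $W_{2^j}$ has size $2^{j+1}$, so it is available from the start of block $j$ when $j\ge1$. The rule $W_1$ can be replaced by $\frac\alpha2y_1\langle\phi(x),\phi(x_1)\rangle$, which has size one and the same advantage. Block $j$ has at most $3\cdot2^j$ elements, so it uses a total proportion of at most $1/(J+1)$.

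Given $m\le2^J$, choose $j\le J$ with $m\le2^j<2m$. Block $j$ ends before $8m$ and has at least $2^{j+1}$ elements. Hence
$$c_P(8m)\ge\frac{2V_{2^j}}{3e(J+1)}\ge\frac1{9J}\cdot\frac{3\alpha}8D_{2^j}\ge\frac{D_m}{384J^3}.\qquad\blacksquare$$

A *vote* for a model $g$ is a random sign, computed from a fresh example $(x,y)$, whose conditional mean is $yg(x)$. Its mean is the advantage of $g$. Multiplying a rule by an independent random sign multiplies its advantage by the mean of that sign.

**Lemma 2 (Majority).** *For odd $r$, the function $\Psi_r$ is odd. On $[0,1]$ it is non-decreasing and concave, and*
$$1-2e^{-r\theta^2/2}\le\Psi_r(\theta)\le\sqrt r\,\theta .$$
*For fixed $\theta\in[0,1]$, the ratio $\Psi_r(\theta)/r$ is non-increasing over odd $r$.*

*Proof.* Oddness follows by symmetry. For $r=2l+1$, differentiating the binomial tail gives
$$\Psi_r'(\theta)=r\binom{2l}{l}4^{-l}(1-\theta^2)^l .$$
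The factor $\binom{2l}{l}4^{-l}$ decreases in $l$ and is at most $(2l+1)^{-1/2}$. This proves every remaining claim except the lower bound, which is Hoeffding's inequality. ∎

**Proof of Proposition 7 (Amplification).** Put
$$b=\lceil k/r\rceil,\qquad K=3rb,\qquad L=\lceil\sqrt r\,KH_K/\eta\rceil\ge K .$$
For $j\ge1$, define a rule $F_j$ using disjoint parts of the sample. Run the given learner $r$ times, on $jb$ examples each time. Take one vote for each resulting model, and multiply the output of $B$ by the majority of the votes.

The rule $F_j$ has size $k+r(jb+1)\le jK$ and advantage
$$U_j=\beta_P\Psi_r(c_P(jb)).$$
Put $U_0=0$, which agrees with this formula. The sequence $U_j$ is non-decreasing and concave, because $c_P$ and $\Psi_r$ are and $\beta_P\ge0$. Let $U(\cdot)$ be its linear interpolation, and define
$$a_P(n)=\frac{\eta}{H_K}\sum_{s=1}^{\min(n,K)}\frac{c_P(s)}s\ +\ (1-\eta)\,U\Big(\frac{(n-K)_+}{L}\Big).$$

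*Feasibility.* The two terms use total proportions of at most $\eta$ and $1-\eta$. The rule $F_j$ receives positive weight only when $n>K+(j-1)L\ge jK$. So Proposition 3 applies.

*Diminishing returns.* Since $c_P$ is concave and $c_P(0)=0$, the ratio $c_P(s)/s$ is non-increasing. This handles the first $K$ increments. The later increments are non-increasing because $U$ is concave. At the junction, Lemma 2 gives
$$\frac{(1-\eta)U_1}{L}\le\frac{\sqrt r\,c_P(b)}{L}\le\frac{\eta\,c_P(K)}{KH_K},$$
and the right side is the $K$th increment.

*Accuracy.* Let $j=\lceil t/b\rceil$. For $n\ge K+jL$,
$$a_P(n)\ge(1-\eta)U_j\ge(1-\eta)\beta_P\Psi_r(c_P(t)).$$
Moreover $K+jL\le2jL\le12(t+b)r^{3/2}H_K/\eta$. The claim follows from $(t+b)r\le2(tr+k)$ and $K\le3(k+r)$. ∎

### A.4 Optimal Learning

**Lemma 3 (A rule with nonnegative advantage).** *Let $\mathcal H$ have VC dimension $d$. Then $d\le\mathrm{mc}^2$. If $d<\infty$ and $\eta\in(0,1)$, some rule of size $O((d+1)/\eta^2)$ has advantage $\beta_P\ge\max\{0,\mathrm{OPT}_P-\eta\}$ for every $P$.*

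*Proof.* Suppose $x_1,\dots,x_d$ are shattered, and take a margin representation with norm bound $R$. Every sign vector $s$ satisfies $d\le R\|\sum_js_j\phi(x_j)\|$. Averaging over uniform signs gives $d\le R\sqrt d$.

Empirical risk minimization on $O((d+1)/\eta^2)$ examples has expected advantage at least $\mathrm{OPT}_P-\eta/2$. This is the standard agnostic VC bound (Shalev-Shwartz and Ben-David 2014, Theorem 6.8), integrated over the confidence parameter.

Let $\theta$ be the advantage of the model it returns. Multiply that model by the majority of $r$ fresh votes for it, where $r$ is the least odd integer with $r\ge16/\eta^2$. The conditional advantage becomes $\theta\Psi_r(\theta)\ge0$. By Lemma 2,
$$\theta\Psi_r(\theta)\ge|\theta|-2|\theta|e^{-r\theta^2/2}\ge\theta-2/\sqrt r\ge\theta-\eta/2.\qquad\blacksquare$$

**Proof of Theorem 1.** Part (a) is Proposition 2.

For part (b), any nonnegative curve has regret at most $1$. We may therefore assume $\epsilon_0+\delta<1$ and consider only $\epsilon<1-\delta$.

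*Construction.* Put $\eta=\delta/3$ and $\ell=\lceil1/\eta\rceil$. For $0\le j<\ell$, let $\epsilon_j=\epsilon_0+j\eta$. Choose a feature map $\phi_j$ that represents $\mathcal H$ with error $\epsilon_j$ and norm bound $\Gamma_{\epsilon_j}+1$. Let $\phi=\ell^{-1/2}\bigoplus_j\phi_j$, and set
$$J=\big\lceil\log_2\big(\ell(\Gamma_{\epsilon_0}+1)^2\big)\big\rceil,\qquad v=\frac{\eta^2}{5\cdot384J^3}.$$
Let $r$ be the least odd integer with $r\ge2\ln(2/\eta)/v^2$, so that $\Psi_r(v)\ge1-\eta$.

Apply Proposition 7 to the learner from Proposition 6 and the rule from Lemma 3. The resulting learner has diminishing returns and a nonnegative curve. It does not depend on $\epsilon$.

*Regret.* Fix $\epsilon\in[\epsilon_0,1-\delta)$ and choose $j$ with $\epsilon\le\epsilon_j<\epsilon+\eta$. Put $m=\lceil\ell(\Gamma_\epsilon+1)^2\rceil\le2^J$. Using the $j$th summand of $\phi$, every $h\in\mathcal H$ has a vector $w$ with
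$$\|w\|^2\le m,\qquad |f_w-h|\le\epsilon+\eta<1 .$$

If $\mathrm{OPT}_P\le\epsilon+2\eta$, then $\mathrm{OPT}_P-a_P(n)\le\epsilon+\delta$ for all $n$.

Otherwise one of these vectors has $\mathbb E[Yf_w(X)]\ge\eta$. Since $|f_w|\le2$, Proposition 4 gives $D_m\ge\eta^2/5$. Proposition 6 then gives $c_P(8m)\ge v$. By Proposition 7,
$$a_P(n)\ge(1-\eta)^2\beta_P\ge\mathrm{OPT}_P-3\eta=\mathrm{OPT}_P-\delta$$
for all $n\ge24(8mr+k)\sqrt r\,H_{3(k+r)}/\eta$.

*Sample size.* We have $\mathrm{mc}\le\Gamma_\epsilon/(1-\epsilon)\le\Gamma_\epsilon/\delta$. Lemma 3 thus gives $k=O((1+\Gamma_\epsilon^2)\delta^{-4})$. Also $m=O((1+\Gamma_\epsilon^2)\delta^{-1})$ and $r=\tilde O(\delta^{-4})$. The threshold on $n$ is therefore $\tilde O((1+\Gamma_\epsilon^2)\delta^{-8})$. ∎

### A.5 Examples

**Proof of Theorem 2.** The lower bound is Proposition 2.

For the upper bound, assume $\mathrm{mc}<\infty$, and put $\gamma=1/(2\,\mathrm{mc})$ and $\eta=\epsilon/6$. A margin representation with norm bound $1/\gamma$ gives $\|\mu_P\|\ge\gamma$ for every realizable $P$. Let $B$ be the rule from Lemma 3, of size $k=O(\gamma^{-2}\eta^{-2})$.

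*Step 1: a random weak model.* Let $(G_x)$ be a centered Gaussian process with covariance $\langle\phi(x),\phi(x')\rangle$. Put $R=\sqrt{2\ln(2/(\eta^2\gamma))}$. Let $\chi(x)$ be $G_x/R$ clipped to $[-1,1]$, and let $\theta$ be the advantage of $\chi$.

With $\nu$ as in Proposition 1, we have $R\theta=\sum_x\nu(x)G_x+E$. The sum has law $N(0,\|\mu_P\|^2)$, and the clipping error satisfies
$$\mathbb E|E|\le\sup_x\mathbb E(|G_x|-R)_+\le e^{-R^2/2}=\eta^2\gamma/2 .$$
For realizable $P$, the sum has modulus below $\eta\gamma$ with probability at most $\eta$. By Markov's inequality, $|E|>\eta\gamma/2$ with probability at most $\eta$. Hence $|\theta|\ge\theta_0:=\eta\gamma/(2R)$ with probability at least $1-2\eta$.

*Step 2: a concave curve for each fixed $\chi$.* Let $r$ be the least odd integer with $r\ge\max\{k,2\ln(2/\eta)/\theta_0^2\}$. For odd $s$, multiplying $\chi$ by the majority of $s$ votes for it gives a rule of size $s$ with advantage $\theta\Psi_s(\theta)\ge0$.

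Multiplying $B$ by two independent majorities of $r$ votes for $\chi$ gives a rule of size at most $3r$. By Lemma 2, its advantage $U=\beta_P\Psi_r(\theta)^2$ satisfies
$$0\le U\le\sqrt r\,\theta\Psi_r(\theta)\qquad\text{for every }P. \tag{4}$$

Let $s_n$ be the largest odd integer at most $\min(n,r)$. Put $z=\sum_{n\le3r}1/s_n=O(\log r)$ and $L=\lceil r^{3/2}z/\eta\rceil$. Starting from zero, give the curve the increments
$$\frac\eta z\cdot\frac{\theta\Psi_{s_n}(\theta)}{s_n}\quad\text{for }n\le3r,\qquad\frac{(1-\eta)U}{L}\quad\text{for }3r<n\le3r+L,$$
and zero afterwards. These are non-increasing for every $P$, by Lemma 2 and (4). Proposition 3 implements them.

*Step 3: average over $\chi$.* Averaging preserves (1). For realizable $P$ we have $\beta_P\ge1-\eta$, and $|\Psi_r(\theta)|\ge1-\eta$ whenever $|\theta|\ge\theta_0$. At $n=3r+L=\tilde O(\gamma^{-3}\eta^{-4})$, the advantage is therefore at least
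$$(1-2\eta)(1-\eta)^4\ge1-\epsilon.\qquad\blacksquare$$

**Proof of Corollary 1.** The unconstrained column lists the VC dimensions. The other entries follow from Theorems 1 and 2 and the estimates below. For the upper bounds in the first two rows, apply Theorem 1(b) at approximation error zero, with $\delta$ equal to the target regret.

*Thresholds.* Forster et al. (2003) prove that the optimal margin is $(1+o(1))\pi/(2\ln N)$, so $\mathrm{mc}=\Theta(\log N)$. Every suffix is a disjoint union of $O(\log N)$ dyadic intervals, and every point lies in $O(\log N)$ such intervals. Their indicators and a constant feature give $\Gamma_0=O(\log N)$.

*Parities.* Forster (2002) proves $\mathrm{mc}\ge2^{d/2}$ for the $2^d\times2^d$ Hadamard matrix. One feature per point gives $\Gamma_0\le2^{d/2}$.

*Conjunctions.* The function $1-2\sum_{j\in S}(1-x_j)$ equals $1$ when the conjunction over $S$ holds, and is at most $-1$ otherwise. Hence $\mathrm{mc}\le\sqrt{(d+1)(4d+1)}$. The sign matrix of the class is that of set disjointness. Razborov's (2003) bound on its approximate trace norm gives $\Gamma_\epsilon=2^{\Omega(\sqrt d)}$ for a small constant $\epsilon$ (see also Linial and Shraibman 2009). ∎

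## Appendix B: Supplementary Sections

### B.1 Related Work

The closest work is Bousquet et al. (2022). They make any classification learner monotone, losing a constant factor in sample size and an additive $O(\sqrt{\log n/n})$ in error. Choosing between a model and its negation, as in Lemma 3, is their device. So is withholding accuracy now in order to release it later. Sellke and Yin (2025) prove complete monotonicity of the learning curve for certain well-specified maximum likelihood estimators. Our constraint is distribution-free, and our bounds cover every binary class.

The overall plan comes from Wang et al. (2025). They take a concave accuracy curve as given, and they compute their proportions from a known distribution of types. Here the curve is the object being designed and the distribution is unknown. Proposition 5 is what allows one set of proportions to work for all distributions.

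The duality in Proposition 2 is standard for factorization norms (Linial and Shraibman 2009). These norms also govern non-interactive locally private estimation and learning (Daniely and Feldman 2019; Edmonds, Nikolov and Ullman 2020; Edmonds, Nikolov and Pitassi 2022).

The operators $Q_t$ are those of recursive ridge regression and the second-order perceptron (Cesa-Bianchi, Conconi and Gentile 2005). Products of the form $\prod(1+\mathrm i\alpha\xi_t)$ appear in proofs of central limit theorems (Salem and Zygmund 1947; McLeish 1974). Swapping within pairs is the classical symmetrization of VC theory. Our contribution in (2) is to combine these into a predictor that is bounded on every sample and has a relative-error guarantee under every distribution.

### B.2 Grace Periods

> **TL;DR**
> **Q:** Is the cost merely an effect of imposing (1) on the very first examples?
> **A:** For parities it remains exponential until the grace period is nearly long enough to learn the target.

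Suppose the curve need only be concave on $\{n_0,n_0+1,\dots\}$. Average it over a uniformly random parity with uniform inputs, and call the average $\bar a$. The test label is uniform given the sample unless the test point lies in the span of the training points. Hence $|\bar a(n)|\le2^{n-d}$.

Concavity then gives $\bar a(n)\le2^{n_0-d}(1+3n)$ for $n\ge n_0$. Regret at most $1/2$ at such an $n$ requires $1+3n\ge2^{d-n_0-1}$.

### B.3 Limitations and Future Work

> **TL;DR**
> **Q:** What remains open?
> **A:** The dependence on the slack, the realizable exponent, and efficient computation.

**Accuracy.** Theorem 1 is sharp in $\Gamma_\epsilon$ up to logarithms for each fixed $\delta$. We do not claim that the factor $\delta^{-8}$ or the logarithmic factors are optimal.

**Realizable learning.** Theorem 2 leaves the exponent of the margin complexity between two and three. The agnostic argument does not close this gap, because a margin representation can be large on a few points and make the denominator in Proposition 4 large.

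**Computation.** The results concern sample size only. Our learner averages over all coin outcomes in (2) and calls an empirical risk minimizer, so we make no claim about its running time.
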